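# Clipped Methods for Generalized Smooth Stochastic Variational Inequalities: Exact Stepsize Thresholds and the Role of Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The clipped projection and clipped Korpelevich methods solve stochastic variational inequalities with $\alpha$-symmetric, $p$-quasi sharp operators when the stepsize parameters $\beta_k$ are square summable. Their known guarantees are essentially the same. We ask how slowly $\beta_k$ may decay, and whether extrapolation changes the answer. For $\beta_k=b(k+1)^{-q}$ and noise with $s>1$ moments, we give necessary and sufficient conditions for each method to converge, both almost surely and in probability. The conditions separate the methods. For example, with Gaussian noise, $p=2$ and $\alpha<1$, the projection method converges on every problem if and only if $q>1-\frac1{2\alpha}$, while the Korpelevich method converges for every $q\in(0,1]$. We also find the critical value of $b$ at the projection threshold. For $\alpha=1$, the critical projection stepsize is $L_1^{-1}\sqrt{\log k/(2k)}$.

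## 1 Introduction

Let $U\subseteq\mathbb R^m$ be closed and convex, and let $F:U\to\mathbb R^m$ be an operator observed through unbiased noisy evaluations. The stochastic variational inequality (SVI) asks for $u^*\in U$ with
$$\langle F(u^*),u-u^*\rangle\ge0\qquad\text{for all }u\in U.$$
When $F$ grows faster than linearly, stepsizes are commonly clipped.

Vankov, Nedić and Sankar (2025) study two clipped methods, projection and Korpelevich, in which one sample sets the stepsize and another sets the direction. They prove almost sure (*a.s.*) convergence of both under finite variance, assuming $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. For $\beta_k=b(k+1)^{-q}$, this means $1/2<q\le1$. They see no advantage of the Korpelevich method in their experiments, and suggest that clipping takes away its ability to use larger steps.

This raises a question: **which stepsizes can each clipped method actually use?** We answer it exactly for power stepsizes. Extrapolation does permit larger steps, by a power of $k$. The gain appears when the operator may grow fast relative to its sharpness and the noise has more than two moments.

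### 1.1 Related work

**Generalized Smooth VIs.** Zhang et al. (2020) introduced $(L_0,L_1)$-smoothness, and Chen et al. (2023) introduced the $\alpha$-symmetric classes. Deterministic VIs in these classes are treated by Vankov et al. (2024), Choudhury and Loizou (2025), and Greenberg and Loizou (2026). Chu et al. (2026) give adaptive methods, including a variance-reduced one for finite sums. The closest work is Vankov et al. (2025), whose methods we analyze without modification. We know of no earlier characterization of the admissible stepsizes for these methods.

**Clipped Stochastic Methods.** Clipping a sample by its own norm at a fixed level causes a bias (Koloskova et al., 2023). Gorbunov et al. (2022) and Sadiev et al. (2023) control it for VIs by tuning the level to the horizon. In minimization, Yang et al. (2024) and Gaash et al. (2025) use a separate sample for the stepsize.

**Slowly Decaying Stepsizes.** Square summability is common in *a.s.* analyses of extragradient methods; see Yoon and Loizou (2026). In general stochastic approximation it can be relaxed when the iterates are assumed bounded (Benaïm, 1999) or the operator is globally Lipschitz (Lauand and Meyn, 2024). The pairing of $s$ noise moments with $\sum\beta_k^s<\infty$ is also known in the Lipschitz setting (Nguyen et al., 2026), and we do not claim the exponent $1/s$ as new. Our thresholds that depend on $\alpha$ and $p$ come from excursions to regions where $F$ is very large, which those assumptions exclude.

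We use two classical ideas. On a rotation, an explicit step spirals outward and an extragradient step spirals inward (Korpelevich, 1976; Gidel et al., 2019). Also, large deviations under moment assumptions are governed by one large jump (Fuk and Nagaev, 1971).

**Contributions.** For $\alpha<1$ and $r>1$, put
$$\nu=\frac1{1-\alpha},\qquad \kappa=\nu+2-p,\qquad
Q(r)=\begin{cases}\dfrac{\kappa-r}{r(\kappa-1)},&\kappa>r,\\[2mm]0,&\kappa\le r.\end{cases}\tag{1}$$

- We characterize the admissible exponents $q$ for both methods and both modes of convergence, including the boundary exponents (Table 1). The results cover $q\le1/2$ and noise of infinite variance.
- We find the critical multiplicative constant in the projection stepsize, both for $\alpha<1$ and for $\alpha=1$. Above it, the iterates can escape to infinity even without noise.
- We show that constraints change the Korpelevich threshold. Without constraints, its threshold for convergence in probability drops from $Q(2)$ to zero as soon as $s>2$.
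- We show that the separation disappears for unconstrained monotone problems with a bounded solution set.

| Method | Almost surely | In probability |
|---|---|---|
| Projection, general $U$ or $U=\mathbb R^m$ | $q>1/s$ and $q>Q(2)$ | $q>Q(\min\{s,2\})$ |
| Korpelevich, general $U$ | $q>1/s$ | $q>Q(s)$ |
| Korpelevich, $U=\mathbb R^m$ | $q>1/s$ | $q>Q(s)$ if $s\le2$; every $q$ if $s>2$ |

*Table 1: Necessary and sufficient conditions on $q\in(0,1]$ for convergence on every problem with exponents $(\alpha,p,s)$. For $\alpha=1$, replace each condition $q>Q(r)$ by $q\ge1/r$.*

Section 2 gives the setting and the main lemma. Sections 3 and 4 treat the two methods, Section 5 treats monotone operators, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

We assume that $F$ is continuous and that the solution set $U^*$ is nonempty. Write $d(u)=\operatorname{dist}(u,U^*)$. The three assumptions of this section are in force throughout.

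**Assumption 2.1.** The operator is $\alpha$-symmetric: for some $\alpha\in(0,1]$, $L_0\ge0$ and $L_1>0$,
$$\|F(u)-F(v)\|\le\Big(L_0+L_1\max_{w\in[u,v]}\|F(w)\|^\alpha\Big)\|u-v\|\qquad\text{for all }u,v\in U.$$

**Assumption 2.2.** The operator is bounded on $U^*$ and is $p$-quasi sharp: for some $\mu>0$,
$$\langle F(u),u-u^*\rangle\ge\mu\,d(u)^p\qquad\text{for all }u\in U,\ u^*\in U^*.$$
Here $p\ge2$, and $p\le\nu+1$ if $\alpha<1$.

Boundedness on $U^*$ is an addition to the assumptions of Vankov et al. (2025). It is automatic if $U=\mathbb R^m$ or if $U^*$ is bounded. The restriction $p\le\nu+1$ says that $\kappa\ge1$. A larger $p$ would force $d$ to be bounded on $U$, by the growth estimate in Lemma A.1.

Both methods start at a deterministic $x_0\in U$, use deterministic parameters $\beta_k>0$, and compute
$$\Phi_k^1=F(x_k)+e_k^1,\qquad \gamma_k=\frac{\beta_k}{\max\{1,\|\Phi_k^1\|\}},$$
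$$\Phi_k^2=F(y_k)+e_k^2,\qquad x_{k+1}=P_U(x_k-\gamma_k\Phi_k^2).$$
They differ only in the point $y_k$:

- Stochastic clipped projection method: $y_k=x_k$.
- Stochastic clipped Korpelevich method: $y_k=P_U(x_k-\gamma_k\Phi_k^1)$.

**Assumption 2.3.** There are $s>1$ and $\sigma\ge0$ such that each error $e$ in the sequence $e_0^1,e_0^2,e_1^1,e_1^2,\dots$ satisfies
$$\mathbb E[e\mid\text{earlier errors}]=0,\qquad \mathbb E[\|e\|^s\mid\text{earlier errors}]\le\sigma^s.$$

Let $\mathbb E_k$ denote expectation given the errors before iteration $k$, and set
$$D_k=d(x_k),\qquad S_k=\sum_{j<k}\beta_j^2.$$
Convergence means $D_k\to0$. A method with given $\beta_k$ *solves the class* if it converges for every problem, noise and initial point satisfying the assumptions with the given $(\alpha,p,s)$. The dimension and all other constants are arbitrary. The *unconstrained class* is the subclass with $U=\mathbb R^m$.

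*Power stepsizes* are $\beta_k=b(k+1)^{-q}$ with $b>0$ and $q\in(0,1]$. For them we define the condition
$$\mathsf C(r):\qquad q>Q(r)\ \text{ if }\alpha<1,\qquad q\ge1/r\ \text{ if }\alpha=1.$$

To measure the inward pull that remains after clipping, let $N(u)=1+\sigma+\|F(u)\|$ and
$$H_\eta(\rho)=\min\left\{\rho,\ \inf\Big\{\frac{\langle F(u),u-u^*\rangle}{N(u)}:\ u\in U,\ u^*\in U^*,\ |d(u)-\rho|\le\eta\rho\Big\}\right\}.$$
Our convergence proofs all rest on the next lemma, which bounds the probability that the iterates cross a moving barrier.

**Lemma 2.4.** Fix $\varepsilon>0$, $\eta\in(0,1/2]$ and $r\in(1,s]$. Let $\chi=1$ for the projection method with $r>2$, and $\chi=0$ in all other cases. There are $C<\infty$ and $\bar\beta\in(0,1]$ with the following property.

Let $k<n\le\infty$ and $\beta_j\le\bar\beta$ for $j\ge k$. Suppose that deterministic numbers $\rho_j\ge\varepsilon$ satisfy, for $k\le j<n$,
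$$\rho_{j+1}^2\ge\rho_j^2+(1+\eta)\chi\beta_j^2-(1-\eta)a_j,\qquad a_j=2\beta_jH_\eta(\rho_j).\tag{2}$$
Then
$$\mathbb P\big(D_j\ge2\rho_j\text{ for some }j\in[k,n]\big)\le\mathbb P(D_k>\rho_k)+C\sum_{k\le j<n}\Big(\frac{\beta_j}{\rho_j}\Big)^r.\tag{3}$$
For the Korpelevich method with $U=\mathbb R^m$, the statement also holds with $a_j=\beta_j^2/4$.

The proof is in Appendix A.1. Note that (3) has no variance term when $r>2$. The inward pull may be extremely weak where $F$ is large, but clipping reduces the mean size of the noise there by the same factor.

## 3 Stochastic Clipped Projection Method

At a large distance $D$, sharpness guarantees a decrease of $D^2$ of order only $\beta_kD^{p-\nu}$. A step of length $\beta_k$ in an almost tangential direction increases $D^2$ by about $\beta_k^2$. The results below locate the balance between these effects.

### 3.1 Almost sure convergence

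For $\alpha<1$, let $\omega=(\nu-p)/2$. If $\omega>0$, then $Q(2)=\omega/(2\omega+1)$, and we define
$$\lambda=\mu\Big(\frac{\nu}{L_1}\Big)^\nu,\qquad
b_*=\left[2\lambda(\omega+1)\Big(\frac{\omega+1}{\omega(2\omega+1)}\Big)^\omega\right]^{1/(2\omega+1)}.$$

**Theorem 3.1.** Let $\sum\beta_k=\infty$ and $\sum\beta_k^s<\infty$. The projection method converges *a.s.* if $s\le2$, or if one of the following holds:

- (a) $\alpha<1$ and $\beta_kS_k^\omega\to0$.
- (b) $\alpha<1$, $\omega>0$, and $\beta_k=b(k+1)^{-Q(2)}$ with $b<b_*$.
- (c) $\alpha=1$ and $\limsup_k L_1\sqrt{S_k}/\log(1/\beta_k)<1$.

Each of the three conditions has a converse.

**Theorem 3.2.** Fix $\alpha,p,\mu,L_1$. Let $\beta_k\to0$, and suppose that one of the following holds:

- (a) $\alpha<1$, $\omega>0$, and $\beta_kS_k^\omega\to\infty$.
- (b) $\alpha<1$, $\omega>0$, and $\beta_k=b(k+1)^{-Q(2)}$ with $b>b_*$.
- (c) $\alpha=1$ and $\liminf_k L_1\sqrt{S_k}/\log(1/\beta_k)>1$.

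Then there is an operator on $\mathbb R^2$ with these constants, some $L_0$, and $U^*=\{0\}$ on which the projection method escapes. Without noise, $D_k\to\infty$ from every sufficiently distant initial point. With i.i.d. nondegenerate Gaussian errors, $D_k\to\infty$ with positive probability from every initial point.

For $\alpha=1$ and $\beta_k\sim b\sqrt{\log k/k}$, we have $\sqrt{S_k}\sim b\log k/\sqrt2$ and $\log(1/\beta_k)\sim\frac12\log k$. Hence, for any $s>2$, the transition occurs at $b=1/(\sqrt2L_1)$, whatever the values of $p$, $\mu$ and $\sigma$.

**Corollary 3.3.** With power stepsizes, the projection method solves the class *a.s.* if and only if $q>1/s$ and $\mathsf C(2)$ holds. The same is true for the unconstrained class.

For $p=2$ and $\alpha<1$, we have $Q(2)=\max\{0,1-\frac1{2\alpha}\}$. So the growth of the operator restricts $q$ exactly when $\alpha>1/2$.

### 3.2 Convergence in probability

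Convergence in probability tolerates infinitely many excursions, provided they are short enough.

**Theorem 3.4.** With power stepsizes, the projection method solves the class in probability if and only if $\mathsf C(\min\{s,2\})$ holds. The same is true for the unconstrained class.

In particular, the classical choice $q=1/2$ works under finite variance for every $\alpha\in(0,1]$. Moments beyond the second do not lower this threshold, and neither does removing the noise. The results of this section are proved in Appendix B.

## 4 Stochastic Clipped Korpelevich Method

Extrapolation replaces the outward term $\beta_k^2$ by the inward term $-\frac12\|x_k-y_k\|^2$. The only remaining obstacle is the noise.

### 4.1 Almost sure convergence

**Theorem 4.1.** The Korpelevich method converges *a.s.* whenever $\sum\beta_k=\infty$ and $\sum\beta_k^s<\infty$. With power stepsizes, it solves the class *a.s.* if and only if $q>1/s$. The same is true for the unconstrained class.

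With Gaussian noise, every $q\in(0,1]$ is therefore admissible. This includes the problems of Theorem 3.2, on which the projection method diverges at the same oracle cost.

### 4.2 Convergence in probability

**Theorem 4.2.** Consider the Korpelevich method with power stepsizes.

- (a) It solves the class in probability if and only if $\mathsf C(s)$ holds.
- (b) If $s\le2$, it solves the unconstrained class in probability if and only if $\mathsf C(s)$ holds.
- (c) If $s>2$, it solves the unconstrained class in probability for every $q\in(0,1]$.

The proofs are in Appendix C, and the following calculation explains the exponents. Around iteration $n$, one large error can throw the iterate to distance $D\approx n^{1/s-q}$. Sharpness brings it back in about $n^qD^\kappa$ iterations, which is $o(n)$ exactly when $q>Q(s)$.

Without constraints, $\|x_k-y_k\|$ is typically $\beta_k$ far from $U^*$. Extrapolation alone then brings the iterate back in about $D^2/\beta_n^2\approx n^{2/s}$ iterations, which is $o(n)$ exactly when $s>2$. An active constraint can absorb the extrapolation step and disable this second mechanism.

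For example, take $p=2$, $\alpha=3/4$ and $s=3$. Convergence in probability on the class requires $q>1/3$ for projection and $q>1/9$ for Korpelevich. Without constraints, the Korpelevich method needs only $q>0$.

## 5 Monotone Operators

**Proposition 5.1.** Suppose that $U=\mathbb R^m$, $F$ is monotone, $U^*$ is bounded, and $s\ge2$. For every $\alpha\in(0,1]$, both methods with power stepsizes converge in probability for all $q\in(0,1]$, and *a.s.* if $q>1/s$.

The proof is in Appendix D. The test games of Vankov et al. (2025) are unconstrained and convex-concave, so those with $p\ge2$ fall under this proposition. They cannot exhibit the separation in Table 1.

## 6 Conclusion

We determined all admissible power stepsizes for the clipped projection and Korpelevich methods. For $s\le2$, the methods have the same worst-case thresholds. For $s>2$, the projection method remains limited by its discretization error, while the Korpelevich method benefits from the additional moments.

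These results concern convergence and do not assert that a smaller $q$ gives a better asymptotic rate. We have not decided the equality cases of Theorems 3.1 and 3.2, such as $b=b_*$. Our counterexamples use zero or additive i.i.d. noise, except at $q=1/s$, at $q=Q(s)$, and in Theorem 4.2(b) with $s=2$. There the errors are independent but their law varies with $k$, and the answer for additive i.i.d. noise may differ.

## References

- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- Z. Chen, Y. Zhou, Y. Liang, Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. *ICML*, 2023.
- S. Choudhury, N. Loizou. Extragradient method for $(L_0,L_1)$-Lipschitz root-finding problems. arXiv:2510.22421, 2025.
- Z. Chu, H. Liu, Y. Huang. Parameter-free adaptive extragradient methods for generalized-smooth variational inequalities. arXiv:2610.14839, 2026.
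- D. Fuk, S. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16, 1971.
- O. Gaash, K. Levy, Y. Carmon. Convergence of clipped SGD on convex $(L_0,L_1)$-smooth functions. arXiv:2502.16492, 2025.
- G. Gidel, H. Berard, G. Vignoud, P. Vincent, S. Lacoste-Julien. A variational inequality perspective on generative adversarial networks. *ICLR*, 2019.
- E. Gorbunov et al. Clipped stochastic methods for variational inequalities with heavy-tailed noise. arXiv:2206.01095, 2022.
- E. Greenberg, N. Loizou. Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities. arXiv:2610.16886, 2026.
- A. Koloskova, H. Hendrikx, S. Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. arXiv:2305.01588, 2023.
- G. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody* 12, 1976.
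- C. Lauand, S. Meyn. Revisiting step-size assumptions in stochastic approximation. Preprint, 2024.
- Q. Nguyen et al. Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. Preprint, 2026.
- A. Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. arXiv:2302.00999, 2023.
- D. Vankov, A. Nedić, L. Sankar. Generalized smooth variational inequalities: methods with adaptive stepsizes. *ICML*, 2024.
- D. Vankov, A. Nedić, L. Sankar. Generalized smooth stochastic variational inequalities: almost sure convergence and convergence rates. *TMLR*, 2025. arXiv:2410.12334.
- Y. Yang, E. Tripp, Y. Sun, S. Zou, Y. Zhou. Adaptive gradient normalization and independent sampling for (stochastic) generalized-smooth optimization. arXiv:2410.14054, 2024.
- T. Yoon, N. Loizou. On same-sample and independent-sample stochastic extragradient for monotone variational inequalities. arXiv:2608.06182, 2026.
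- J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. *ICLR*, 2020.

## A Technical Lemmas

The positive constants $c,C$ may change from line to line and never depend on the iteration. When treating a single iteration, we drop its index and mark the next iterate by a prime.

**Lemma A.1.** Let $L=L_0+L_1$. For $u,v\in U$,
$$N(v)\le e^{L\|u-v\|}N(u),\qquad \|F(u)-F(v)\|\le Le^{L\|u-v\|}N(u)\|u-v\|.\tag{4}$$
The function $\Gamma(t)=\sup\{N(u):d(u)\le t\}$ is finite. As $t\to\infty$, it satisfies $\Gamma(t)\le(1+o(1))(L_1t/\nu)^\nu$ if $\alpha<1$, and $\Gamma(t)\le Ce^{L_1t}$ if $\alpha=1$.

*Proof.* Along a segment with unit speed, $N$ is Lipschitz and $|\dot N|\le L_0+L_1N^\alpha\le LN$ almost everywhere. Grönwall's inequality and Assumption 2.1 give (4). On the segment from a nearest solution to $u$, we obtain
$$\int_{\Gamma(0)}^{N(u)}\frac{dt}{L_0+L_1t^\alpha}\le d(u).$$
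As $N(u)\to\infty$, the integral is $(1+o(1))\nu N(u)^{1/\nu}/L_1$ if $\alpha<1$, and $L_1^{-1}\log N(u)+O(1)$ if $\alpha=1$. ∎

By sharpness,
$$H_\eta(\rho)\ge\min\Big\{\rho,\ \frac{\mu(1-\eta)^p\rho^p}{\Gamma((1+\eta)\rho)}\Big\}.\tag{5}$$
So for each $\varepsilon>0$ and $\eta\in(0,1/2]$ there is $c_0>0$ such that, for $\rho\ge\varepsilon$,
$$H_\eta(\rho)\ge h(\rho):=\begin{cases}c_0\rho^{2-\kappa},&\alpha<1,\\ c_0\rho\,e^{-(1+\eta)L_1\rho},&\alpha=1.\end{cases}\tag{6}$$

**Lemma A.2.** At iteration $k$, let $Z=\|e^1\|+\|e^2\|$, and let $u^*$ be a measurably chosen solution nearest to $x$. Then
$$\|x-y\|\le\beta,\qquad \gamma N(x)\le(2+\sigma)\beta+\gamma\|e^1\|,\qquad \beta\le N(x)\,\mathbb E_k\gamma\le C\beta,\tag{7}$$
$$\mathbb E_k(\gamma Z)^r\le C\beta^r\quad(1\le r\le s),\qquad\quad N(x)\,\mathbb E_k[\gamma Z]\le C\beta\quad\text{if }s\ge2.\tag{8}$$
Let $\chi_0=1$ for the projection method and $\chi_0=0$ for the Korpelevich method. For each $\tau\in(0,1)$ there is $C_1$ such that, for all sufficiently small $\beta$,
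$$D'^2\le D^2-2\gamma\langle F(y)+e^2,y-u^*\rangle-\tfrac12\|x-y\|^2+\chi_0(1+\tau)\beta^2+C_1\gamma^2Z^2.\tag{9}$$

*Proof.* We have $\gamma\le\beta$, $\gamma\|\Phi^1\|\le\beta$, and $N(x)\le1+\sigma+\|\Phi^1\|+\|e^1\|$. These give the upper bounds in (7) and the first bound in (8). The lower bound in (7) is Jensen's inequality, since $\mathbb E_k\max\{1,\|\Phi^1\|\}\le N(x)$. If $s\ge2$, the second bound in (8) follows from $N(x)\gamma Z\le\beta(2+\sigma+Z)Z$.

For the projection method, (9) follows from nonexpansiveness of $P_U$ and $\gamma\|\Phi^2\|\le\beta+\gamma Z$.

For the Korpelevich method, the projection inequalities for $x'$ and for $y$ give, respectively,
$$\|x'-u^*\|^2\le D^2-\|x'-x\|^2-2\gamma\langle\Phi^2,x'-u^*\rangle,$$
$$\|x'-x\|^2\ge\|x'-y\|^2+\|x-y\|^2-2\gamma\langle\Phi^1,x'-y\rangle.$$
Combining them with Young's inequality yields the standard extragradient estimate
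$$D'^2\le D^2-\|x-y\|^2-2\gamma\langle\Phi^2,y-u^*\rangle+\gamma^2\|\Phi^1-\Phi^2\|^2.$$
By (4) and (7), for $\beta\le1$,
$$\gamma\|\Phi^1-\Phi^2\|\le\gamma Z+C(\beta+\gamma Z)\|x-y\|\le C\gamma Z+C\beta\|x-y\|.$$
Squaring proves (9) for small $\beta$. ∎

### A.1 Proof of Lemma 2.4

We use an elementary inequality. For each $\theta>0$ there is $C_\theta$ such that, for all real $X,z$,
$$(X+z)_+^r\le X_+^r+rX_+^{r-1}(z+\theta|z|)+C_\theta|z|^r.\tag{10}$$
If $r\le2$, it also holds with $\theta=0$. The case $X\le0$ is immediate. Otherwise scale to $X=1$, use Taylor's formula for small $|z|$, and enlarge $C_\theta$ for the other $z$.

Put $\tau=\eta/4$, $X_j=D_j^2/\rho_j^2-1$, and $f(t)=\min\{t_+,\tau\}^r$. We will prove
$$\mathbb E_jf(X_{j+1})\le f(X_j)+C(\beta_j/\rho_j)^r\qquad\text{on }\{X_j<\tau\}.\tag{11}$$
This implies (3). Indeed, on $\{D_k\le\rho_k\}$ we have $f(X_k)=0$. Sum (11) on this event up to the first time that $X_j\ge\tau$. At that time $f(X_j)=\tau^r$, and $D_j\ge2\rho_j$ cannot occur earlier. The case $n=\infty$ follows by taking limits.

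**Step 1: the increment.** Fix $j$ with $X<\tau$. Take $\bar\beta\le\tau\varepsilon/2$, so that $\|y-u^*\|\le(1+\tau)\rho$. Define
$$\delta=\frac\beta\rho,\qquad w=\frac{\gamma Z}\rho,\qquad g=(1+\eta)\chi\delta^2-(1-\eta)\frac a{\rho^2},$$
$$A=\frac{2\gamma\langle F(y),y-u^*\rangle+\frac12\|x-y\|^2}{\rho^2},\qquad W=-\frac{2\gamma\langle e^2,y-u^*\rangle}{\rho^2}.$$
Then $\mathbb E_jW=0$ and $|W|\le4w$. By sharpness, (4) and (7), we have $0\le A\le C(\delta+w)$. Since $a\le2\beta\rho$, we also have $|g|\le4\delta\le1/2$.

From (9) and $\rho'^2\ge(1+g)\rho^2$,
$$X'\le X+\frac{-g(1+X)+\chi_0(1+\tau)\delta^2-A+W+C_1w^2}{1+g}.$$
Let $z$ be this fraction with $C_1w^2$ replaced by $C_2\min\{w,w^2\}$. Choose $C_2\ge C_1$ so large that $z\ge2$ whenever $w\ge1$.

If $w\le1$, then $X'\le X+z$. If $w\ge1$, then $X+z\ge1$. In both cases $f(X')\le(X+z)_+^r$. Moreover, $|z|\le C(\delta+w)$, so (8) gives $\mathbb E_j|z|^r\le C\delta^r$.

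By (10), this proves (11) when $X\le0$. For $0<X<\tau$, it remains to show that
$$\mathbb E_j[z+\theta|z|]\le C\delta^r\tag{12}$$
for some fixed $\theta$ allowed in (10).

**Step 2: the drift.** Now $|d(y)-\rho|\le\tau\rho$. Hence $\langle F(y),y-u^*\rangle$ is at least $e^{-L\beta}N(x)H_\eta(\rho)$, and also at least $\mu(\rho/2)^p$. By (7), for small $\bar\beta$,
$$\mathbb E_jA\ge(1-\tau)\frac a{\rho^2},\qquad \mathbb E_jA\ge\frac{c\,\delta}{N(x)}.\tag{13}$$

For the unconstrained Korpelevich method, the first bound also holds with $a=\beta^2/4$. If $\|F(x)\|\ge1+2\sigma$, then with conditional probability at least $1/2$ we have $\|\Phi^1\|\ge1$, and thus $\|x-y\|=\beta$. Otherwise $N(x)\le2+3\sigma$, and the second bound in (13) exceeds $\delta^2/4$ for small $\bar\beta$.

Since $(1+\tau)(1-\eta)\le(1-\tau)(1-\eta/2)$, the definition of $z$ and (13) give
$$(1+g)\,\mathbb E_jz\le-\frac\eta2\big(\mathbb E_jA+\chi\delta^2\big)+2(\chi_0-\chi)\delta^2+C_2\,\mathbb E_j\min\{w,w^2\}.\tag{14}$$

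**Case $r\le2$.** We have $\delta^2\le\delta^r$ and $\min\{w,w^2\}\le w^r$. Thus (8) and (14) prove (12) with $\theta=0$.

**Case $r>2$.** Here $\chi_0=\chi$. By (8) and (13), $\mathbb E_jw\le C\delta/N(x)\le C\,\mathbb E_jA$. Also $|g|\le2(\chi\delta^2+\mathbb E_jA)$. Therefore
$$\mathbb E_j|z|\le C(\mathbb E_jA+\chi\delta^2).$$
Using $w^2\le\theta w+\theta^{2-r}w^r$ in (14), we obtain
$$(1+g)\,\mathbb E_j[z+\theta|z|]\le-\Big(\frac\eta2-C\theta\Big)\big(\mathbb E_jA+\chi\delta^2\big)+C\theta^{2-r}\delta^r,$$
with $C$ independent of $\theta$. A small fixed $\theta$ gives (12). ∎

### A.2 Convergence criteria

Given $\varepsilon$ and $\eta$, define for $t\ge0$
$$R(t)=\begin{cases}\varepsilon(1+c_1t)^{1/\kappa},&\alpha<1,\\ \varepsilon+c_1\log(1+t),&\alpha=1.\end{cases}$$
Let $T_{j,n}=\sum_{j\le i<n}\beta_i$, which is zero for $j\ge n$.

**Lemma A.3.** If $c_1\in(0,1]$ is small enough, then for $0\le t_0\le t\le t_0+\beta$ and $\beta\le1$,
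$$R(t)^2-R(t_0)^2\le\tfrac12\beta\,h(R(t)).$$

*Proof.* The function $R$ is increasing and concave, and $\dot R(t_0)\le2\dot R(t)$. So the left side is at most $4\beta R(t)\dot R(t)$. The product $R\dot R$ equals $(c_1/\kappa)\varepsilon^\kappa R^{2-\kappa}$ if $\alpha<1$, and $c_1Re^{-(R-\varepsilon)/c_1}$ if $\alpha=1$. In both cases it is at most $h(R)/8$ for small $c_1$. ∎

**Lemma A.4.** Let $\sum\beta_j=\infty$ and $\sum\beta_j^s<\infty$, and take $r=s$. If $\chi=0$, then $D_j\to0$ *a.s.*

If $\chi=1$, the same conclusion holds provided there are $\eta\in(0,1/2]$ and $k_0$ with the following property. For every $\varepsilon>0$ and all large $M$, there is a nondecreasing sequence $\bar\rho_j\ge M$ that satisfies (2) for $j\ge k_0$, and
$$\beta_j\Big/\min_{\varepsilon\le\rho\le\bar\rho_j}h(\rho)\longrightarrow0.\tag{15}$$

*Proof.* If $\chi=0$, put $\eta=1/2$, $k_0=0$ and $\bar\rho_j=\infty$. Fix $\varepsilon$, then $k\ge k_0$ with $\beta_j\le\bar\beta$ for $j\ge k$, and then a large $M\ge\varepsilon$. For $n>k$, set
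$$\rho_j=\min\{\bar\rho_j,R(T_{j,n})\}.$$
Either $\rho_{j+1}\ge\rho_j$, or $R(T_{j+1,n})=\rho_{j+1}<\rho_j\le R(T_{j,n})$. By Lemma A.3, in both cases
$$\rho_{j+1}^2\ge\rho_j^2-\tfrac12\beta_jh(\rho_j).$$
This implies (2) if $\chi=0$ or $h(\rho_j)\ge3\beta_j$.

If $\chi=1$, then (15) gives $h(\rho_j)\ge3\beta_j$ for $j\ge k_1$, with $k_1$ independent of $n$. For large $n$ we have $\rho_j=\bar\rho_j$ on $[k,k_1]$, so (2) holds for $k\le j<k_1$ as well.

Since $\rho_j=\varepsilon$ for $j\ge n$, Lemma 2.4 gives
$$\mathbb P\Big(\limsup_jD_j>2\varepsilon\Big)\le\mathbb P(D_k>\rho_k)+C\sum_{j\ge k}(\beta_j/\rho_j)^s.$$
As $n\to\infty$, each $\rho_j$ increases to $\bar\rho_j$. By dominated convergence, the left side is at most $\mathbb P(D_k>M)+CM^{-s}\sum_j\beta_j^s$. Let $M\to\infty$ and then $\varepsilon\to0$. ∎

**Lemma A.5.** Use power stepsizes. Let $r=\min\{s,2\}$ for the projection method and $r=s$ for the Korpelevich method. If $\mathsf C(r)$ holds, then $D_n\to0$ in probability.

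*Proof.* Here $\chi=0$. If $qr>1$, apply Lemma A.4 with $r$ in place of $s$.

Suppose that $qr\le1$, so that $q<1$. Fix $\varepsilon$, $\eta=1/2$ and a large $k$, and set $\rho_j=R(T_{j,n})$. Lemma A.3 gives (2). We have $\rho_n=\varepsilon$, and $\rho_k\to\infty$ as $n\to\infty$. So it suffices to show that the sum in (3) tends to zero.

Use $T_{j,n}\ge b(n-j)n^{-q}$ and split the sum at $n/2$:
$$\sum_{k\le j<n}\Big(\frac{\beta_j}{\rho_j}\Big)^r\le\frac{Cn^{1-qr}\log n}{R(bn^{1-q}/2)^r}+Cn^{-q(r-1)}\int_0^{n^{1-q}}\frac{dt}{R(bt)^r}.\tag{16}$$

**Case $\alpha<1$.** The right side is at most
$$C\log n\,\big(n^{1-qr-(1-q)r/\kappa}+n^{-q(r-1)}\big).$$
The first exponent is negative exactly when $\kappa-r<qr(\kappa-1)$, which is $\mathsf C(r)$.

**Case $\alpha=1$.** Here $q=1/r$. The first term of (16) is $O((\log n)^{1-r})$. The second is a constant times the average of $R(bt)^{-r}$ over $[0,n^{1-q}]$. Both tend to zero. ∎

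### A.3 Failure caused by large errors

**Lemma A.6.** Use power stepsizes and either method.

- (a) If $q\le1/s$, there is an unconstrained problem on which $\mathbb P(D_k\to0)=0$.
- (b) If $\mathsf C(s)$ fails, there is a problem on which $D_k$ does not tend to zero in probability. If $s\le2$, it can be chosen unconstrained.

*Proof.* An $\alpha$-symmetric operator is also $1$-symmetric, because $t^\alpha\le1+t$. Moreover, $Q(s)\to1/s$ as $\alpha\uparrow1$. It therefore suffices to treat $\alpha<1$.

Let $J$ be rotation by a right angle, and consider
$$F_1(u)=\|u\|^{p-2}u+\|u\|^{\nu-1}Ju\quad\text{on }\mathbb R^2,$$
$$F_2(u)=\|u\|^{p-2}u+\|u\|^\nu(0,1)\quad\text{on }\mathbb R\times[0,\infty).$$
Both are $C^1$ and satisfy
$$\langle F(u),u\rangle\ge\|u\|^p,\qquad\|F(u)\|\ge\|u\|^\nu,\qquad\|\nabla F(u)\|\le C(1+\|u\|^{\nu-1}).$$
Since $F(0)=0$ and $\nu\alpha=\nu-1$, Assumptions 2.1 and 2.2 hold with $U^*=\{0\}$.

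Take $x_0=0$ and $e_k^i=(\zeta_k^i,0)$, where the $\zeta_k^i$ are independent and symmetric. Let $|\zeta_k^i|=(k+1)^{1/s}$ with probability $1/(k+1)$, and $\zeta_k^i=0$ otherwise. Assumption 2.3 holds with $\sigma=1$. For $F_2$, all points $x_k,y_k$ stay on the horizontal axis.

The events
$$B_j=\{|\zeta_j^1|\le2\sigma,\ |\zeta_j^2|\ge(j+1)^{1/s}\}$$
are independent, and $\mathbb P(B_j)\ge1/(2j+2)$. On $B_j\cap\{D_j\le1\}$, we have $\gamma_j\ge c\beta_j$ and $\|F(y_j)\|\le C$. On this event,
$$\|x_{j+1}-x_j\|\ge c(j+1)^{1/s-q}-C\beta_j.\tag{17}$$

**(a)** Use $F_1$. By the second Borel–Cantelli lemma, $B_j$ occurs infinitely often *a.s.* Then (17) rules out $x_j\to0$.

**(b)** Here $q\le Q(s)<1/s$. Use $F_1$ if $s\le2$, and $F_2$ otherwise. We first bound the speed of return when $D\ge1$ and $\beta\le1$.

For $F_2$, we have $D-D'\le\gamma(CD^{p-1}+\|e^2\|)$. For $F_1$, use $D'\ge\langle x',x\rangle/D$ and $\langle F_1(y),x\rangle\le\|y\|^p+\beta\|F_1(y)\|$. These give the same bound with the additional term $C\beta\gamma N(x)/D$. By (7) and $N(x)\ge D^\nu$,
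$$\mathbb E_i(D_i-D_{i+1})_+\le C\beta_iD_i^{1-\kappa}+C\,\mathbf 1_{\{s\le2\}}\,\beta_i^2/D_i.\tag{18}$$

Let $n$ be large and $(1-\tau)n\le j<n$, where $\tau\in(0,1/2)$ is chosen below. By (17), on $B_j\cap\{D_j\le1\}$ we have $D_{j+1}\ge\Lambda:=c\,n^{1/s-q}$. Note that $\Lambda\to\infty$.

Sum the decreases $(D_i-D_{i+1})_+$ from time $j+1$ until time $n$ or until $D_i<\Lambda/2$, whichever comes first. By (18), the conditional expectation of this sum is at most
$$C\tau\big(n^{1-q}\Lambda^{1-\kappa}+\mathbf 1_{\{s\le2\}}\,n^{1-2q}/\Lambda\big)\le C_3\tau\Lambda.$$
Here we used $1-q\le\kappa(1/s-q)$, which is equivalent to $q\le Q(s)$. For $s\le2$ we also used $1-2q\le2(1/s-q)$.

The constant $C_3$ does not depend on $\tau$, so we may fix $\tau\le1/(4C_3)$. By Markov's inequality, with conditional probability at least $1/2$ the iterates stay at distance at least $\Lambda/2>1$ through time $n$.

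Suppose that $D_k\to0$ in probability. Then $\mathbb P(D_j\le1)\ge1/2$ for all large $j$. The events
$$\{D_j\le1\}\cap B_j\cap\{D_i>1\text{ for }j<i\le n\},\qquad(1-\tau)n\le j<n,$$
are disjoint, and each has probability at least $1/(8n)$. Hence $\liminf_n\mathbb P(D_n>1)\ge\tau/8$, a contradiction. ∎

The errors can be taken i.i.d. when $q$ is strictly below the relevant threshold. Use symmetric variables with $\mathbb P(|\zeta|\ge t)=t^{-s'}$ for $t\ge1$, where $s'$ is slightly larger than $s$. They have a finite $s$-th moment, and the argument applies with $s'$ in the exponents. For the unconstrained example in (b), this variant requires $s<s'\le2$.

## B Projection Method Analysis

When $\omega>0$ and $q=Q(2)$, put $\vartheta=1-2q=1/(2\omega+1)$. Then $\omega\vartheta=q$. Direct minimization gives
$$m(b):=\min_{t>0}\big(\vartheta t+2b\lambda t^{-\omega}\big)=\vartheta\Big(1+\frac1\omega\Big)\Big(\frac{2\omega b\lambda}{\vartheta}\Big)^{1/(\omega+1)}.$$
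Consequently, $b^2<m(b)$ for $b<b_*$, and $b^2>m(b)$ for $b>b_*$.

### B.1 Proof of Theorem 3.1

If $s\le2$, Lemma A.4 applies with $\chi=0$. For $s>2$, we construct the sequence $\bar\rho_j$ required by that lemma.

**Cases (a) and (c).** Take $\bar\rho_j^2=M^2+(1+\eta)S_j$. It satisfies (2) because $a_j\ge0$.

In case (a), $h(\rho)=c_0\rho^{-2\omega}$, so (15) follows from $\beta_j\to0$ and $\beta_jS_j^\omega\to0$.

In case (c), the minimum in (15) is at least $c\exp(-(1+\eta)^{3/2}L_1\sqrt{S_j})$, where $c$ may depend on $M$. Thus (15) holds if $\eta$ is so small that $(1+\eta)^{3/2}$ times the limit superior in (c) is below one.

**Case (b).** By (5) and Lemma A.1, for all large $\rho$,
$$H_\eta(\rho)\ge\lambda_\eta\rho^{-2\omega},\qquad\lambda_\eta=\lambda(1-\eta)^{p+1}(1+\eta)^{-\nu}.$$
Since $b^2<m(b)$, we can fix $\eta$ so small that
$$(1-\eta)^2\vartheta t+2(1-\eta)b\lambda_\eta t^{-\omega}\ge(1+\eta)b^2\qquad\text{for all }t>0.\tag{19}$$
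Take $\bar\rho_j^2=M^2(j+1)^{(1-\eta)\vartheta}$, and write $t_j=\bar\rho_j^2(j+1)^{-\vartheta}$. For large $M$ and $j\ge k_0$, with $k_0$ independent of $M$,
$$\bar\rho_{j+1}^2-\bar\rho_j^2\ge(1-\eta)^2\vartheta t_j(j+1)^{-2q},\qquad
\beta_jH_\eta(\bar\rho_j)\ge b\lambda_\eta t_j^{-\omega}(j+1)^{-2q}.$$
So (19) implies (2). Finally, $\beta_j\bar\rho_j^{2\omega}=O(j^{-\eta q})$, which gives (15). ∎

### B.2 Proof of Theorem 3.2

Choose $0<\ell_0<\ell<L_1$, both close to $L_1$. Define
$$F(u)=\mu\|u\|^{p-2}u+\varphi(\|u\|)Ju,\qquad
\varphi(t)=\begin{cases}(\ell/\nu)^\nu t^{\nu-1},&\alpha<1,\\ \cosh(\ell t),&\alpha=1.\end{cases}$$
This operator is $C^1$. With $t=\|u\|$, it satisfies $\langle F(u),u\rangle=\mu t^p$ and $\|F(u)\|\ge t\varphi(t)$. Recall that $p<\nu$ if $\alpha<1$. Hence, as $t\to\infty$,
$$\|\nabla F(u)\|\le\mu(p-1)t^{p-2}+\varphi(t)+t\dot\varphi(t)=(\ell+o(1))\,(t\varphi(t))^\alpha.$$
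So $\|\nabla F\|\le L_0+L_1\|F\|^\alpha$ for some $L_0$, and Assumptions 2.1 and 2.2 hold with $U^*=\{0\}$.

For large $t$, we have $\mu t^p/\|F(u)\|\le v(t)$, where
$$v(t)=\mu(\nu/\ell)^\nu t^{-2\omega}\ \text{ if }\alpha<1,\qquad v(t)=e^{-\ell_0t}\ \text{ if }\alpha=1.$$
Fix a small $\tau>0$ and put $K=(1+\tau)/(1-\tau)$. Suppose that $D_k$ is large and $\|e_k^i\|\le\tau\mu D_k$ for $i=1,2$. Then $\|e_k^i\|\le\tau\|F(x_k)\|$ and $\gamma_k=\beta_k/\|\Phi_k^1\|$. Also $\langle\Phi_k^2,x_k\rangle\le(1+\tau)\mu D_k^p$. Expanding the square gives
$$D_{k+1}^2\ge D_k^2+K^{-2}\beta_k^2-2K\beta_kv(D_k).\tag{20}$$

We claim that, for suitable $\ell_0,\ell,\tau$, there are numbers $Y_k$ such that for all large $k$,
$$Y_k\ge c\log^2k,\qquad Y_{k+1}-Y_k\le K^{-2}\beta_k^2-2K\beta_kv(\sqrt{Y_k}).\tag{21}$$

**Cases (a) and (c).** Take $Y_k=K^{-3}S_k$. The hypotheses give $v(\sqrt{Y_k})=o(\beta_k)$, provided in case (c) that $\ell_0K^{-3/2}$ is close enough to $L_1$. This proves the second inequality.

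For the first, the hypotheses give $\beta_j\ge S_k^{-\omega}$ in case (a), and $\beta_j\ge e^{-L_1\sqrt{S_k}}$ in case (c), whenever $k/2\le j<k$ and $k$ is large. Thus $S_k\ge(k/3)S_k^{-2\omega}$ or $S_k\ge(k/3)e^{-2L_1\sqrt{S_k}}$. Either bound implies $S_k\ge c\log^2k$.

**Case (b).** Choose $t>0$ with $\vartheta t+2b\lambda t^{-\omega}<b^2$, and take $Y_k=t(k+1)^\vartheta$. Then $Y_{k+1}-Y_k\le\vartheta t(k+1)^{-2q}$. Since $\omega\vartheta=q$, (21) holds when $\ell$ is close to $L_1$ and $K$ is close to one.

The right side of (20) is increasing in $D_k$. Fix a large $k_0$. By induction, $D_k^2\ge Y_k$ for all $k\ge k_0$ on the event
$$\{D_{k_0}^2\ge Y_{k_0}\}\cap\{\|e_k^i\|\le\tau\mu\sqrt{Y_k}\ \text{ for all }k\ge k_0,\ i=1,2\}.$$
Without noise, $D_{k_0}\ge D_0-\sum_{j<k_0}\beta_j$, so this event holds for all distant initial points.

With Gaussian noise, the two events in the intersection are independent. The first has positive probability because $e_{k_0-1}^2$ has full support. The second has positive probability because $Y_k\ge c\log^2k$ makes the Gaussian tail probabilities summable. ∎

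### B.3 Proofs of Corollary 3.3 and Theorem 3.4

Suppose that $\mathsf C(2)$ fails. Then Theorem 3.2 gives an unconstrained noiseless problem with $D_k\to\infty$. For $\alpha=1$, use case (c). For $\alpha<1$ and $q<Q(2)$, use case (a). For $q=Q(2)$, use case (b), with $\mu$ so small that $b_*<b$. Thus $\mathsf C(2)$ is necessary in both statements.

Lemma A.6 gives the other necessary conditions: $q>1/s$ for *a.s.* convergence, and $\mathsf C(s)$ for convergence in probability when $s\le2$. In both cases its examples are unconstrained.

For sufficiency in Corollary 3.3, note that $q>1/s$ gives $\sum\beta_k^s<\infty$, and $\mathsf C(2)$ implies condition (a) or (c) of Theorem 3.1. Sufficiency in Theorem 3.4 is Lemma A.5. ∎

## C Korpelevich Method Analysis

### C.1 Proof of Theorem 4.1

For this method $\chi=0$, so Lemma A.4 proves convergence. Lemma A.6(a) proves that $q>1/s$ is necessary. ∎

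### C.2 Proof of Theorem 4.2

Parts (a) and (b) follow from Lemmas A.5 and A.6(b).

For (c), Theorem 4.1 covers $q\ge1/2$, so let $q<1/2$. Fix $\varepsilon>0$ and a large $k$. Apply the last statement of Lemma 2.4 with $r=s$, $\eta=1/2$, and
$$\rho_j^2=\varepsilon^2+\frac18\sum_{j\le i<n}\beta_i^2.$$
Condition (2) holds with equality. We have $\rho_n=\varepsilon$, and $\rho_k\to\infty$ as $n\to\infty$.

For $j\le n/2$, we have $\rho_j^2\ge cn^{1-2q}$. These indices contribute to the sum in (3) at most
$$C\log n\,\big(n^{-(1-2q)s/2}+n^{1-s/2}\big),$$
which tends to zero. The indices $j>n/2$ contribute at most
$$C\sum_{i\ge1}\min\{n^{-qs},\,i^{-s/2}\},$$
which tends to zero by dominated convergence, since $s>2$. Hence $\mathbb P(D_n\ge2\varepsilon)\to0$. ∎

## D Proof of Proposition 5.1

Let $F(u)\ne0$ and $u^*\in U^*$, and put $v=u^*+F(u)/\|F(u)\|$. Monotonicity gives $\langle F(u),u-v\rangle\ge\langle F(v),u-v\rangle$. Hence
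$$\|F(u)\|\le\langle F(u),u-u^*\rangle+\Gamma(1)\big(\|u-u^*\|+1\big).$$
We have $\|u-u^*\|\le d(u)+\operatorname{diam}U^*$ and $\langle F(u),u-u^*\rangle\ge\mu d(u)^p$. It follows that
$$N(u)\le C_\varepsilon\langle F(u),u-u^*\rangle\qquad\text{whenever }d(u)\ge\varepsilon/2.$$
So (6) holds with $h\equiv c_0$, which is its first form with $\kappa=2$ and $\omega=0$.

Lemma 2.4 holds for every $\alpha$. Beyond that lemma, the proofs of Lemmas A.3–A.5 and Theorem 3.1(a) use the operator only through (6). They therefore apply with $\kappa=2$ and $R(t)=\varepsilon(1+c_1t)^{1/2}$. For this value of $\kappa$, we have $Q(r)=0$ for all $r\ge2$, and condition (a) of Theorem 3.1 reduces to $\beta_k\to0$. Both claims follow. ∎
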